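# Linear-Quadratic-Gaussian Control with Costly Measurements and Held Inputs: What Triggering Saves at High Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run average Linear-Quadratic-Gaussian control of an unstable continuous-time plant, under standard controllability and observability assumptions. The input is held constant between updates, and each update has a price $O$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the real parts of the unstable eigenvalues. For single-input plants whose unstable eigenvalues are real, we prove that the least quadratic cost at a large mean update interval $h$ is $e^{2Sh}$ up to a power of $h$. The least total cost is then asymptotic to $2SO/\ln O$ as $O\to\infty$. The constant $S$ is $\lambda_1+\lambda_2+\lambda_3+\cdots$ for state-independent schedules, $\lambda_1+\lambda_2+\lambda_4+\lambda_6+\cdots$ for self-triggered strategies, and $\lambda_1+\lambda_3+\lambda_5+\cdots$ for event-triggered strategies. For single-input plants with any spectrum, self-triggering lowers the exponent exactly when $n\ge3$, event-triggering does so exactly when $n\ge2$, and neither more than halves it. For $p$ inputs, simple unstable eigenvalues and almost every input matrix, triggering takes the exponent from $\sum_i\lambda_i/p$ to $\sum_i\lambda_i/(p+1)$, each up to an additive $\lambda_1$.

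## I. Introduction

When sensing and communication are expensive, a controller should act rarely. It can act on a schedule fixed in advance. It can use each measurement to choose the time of the next one, which is self-triggered control. It can also watch the state and act when needed, which is event-triggered control [2]. How much do the last two schemes save when all three are designed optimally?

Huang and Zhu [1] settle the self-triggered case for an actuator that can play an arbitrary input sequence between measurements. The optimal schedule is then periodic, so self-triggering saves nothing. Most actuators, however, hold their last command. Huang and Zhu leave the value function and the optimal strategy for held inputs open [1, Remark 6], and they also ask about continuous time.

We treat the held-input problem for the long-run average cost in the limit of expensive updates. For single-input plants on a fixed clock that preserves controllability, periodic patterns remain asymptotically optimal. In continuous time they can lose a factor exponential in the mean interval, because the instant of an update acts as an additional control input.

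### A. Related Works

Without the hold constraint, evenly spaced sampling is optimal among fixed schedules in several settings [1], [3], [4]. Event-based sampling then reduces to resetting an estimation error [5]. The only loss is the prediction error, whose exponential growth is set by the fastest mode.

The hold constraint couples control and sampling [6]. Åström and Bernhardsson [7] compare periodic and event-based sampling for first-order plants. For higher orders, Gommans et al. [8] design self-triggered controllers with a guaranteed quadratic cost. Antunes and Heemels [9] construct triggered controllers that improve on periodic ones, a question that remains under study [10]. Gleizer et al. [11] nearly maximize the average interval for a given feedback law. These works construct good strategies. We know of no earlier matching lower bounds over all triggered held-input strategies for plants of arbitrary order.

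The sum of the unstable exponents is familiar from data-rate and signal-to-noise limits [12]–[14]. Its appearance for uniform sampling with linear feedback is essentially classical, and our entropy bound adapts the reasoning of [12], [13]. Khojasteh et al. [15] show that event times carry information over a digital channel. In our problem the messages are real numbers, and the constraint is on actuation.

Three further ideas are borrowed. Steering by switching instants is the principle of pulse-width modulation. Counting a jump as two degrees of freedom underlies Prony's method and [16]. Counting zeros of exponential sums by Rolle's theorem is classical [17].

### B. Contributions

For single-input plants with real unstable eigenvalues, we determine the optimal quadratic cost of all three schemes up to a power of the mean interval. We also determine the total cost to first order at high prices. The lower bounds allow nonlinear, randomized and history-dependent strategies.

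For single-input plants with any spectrum, we identify exactly when triggering improves the exponent, and we show that it saves at most half of the total cost asymptotically. For generic multi-input plants, we show that triggering is worth one more input, up to an additive $\lambda_1$ in the exponent.

**Organization of the rest of the paper.** Section II states the problem. Section III gives the results, and Section IV evaluates them on examples. The proofs are in the Appendix.

### C. Notation

A prime denotes the transpose of a matrix or the derivative of a scalar function. The letter $K$ denotes positive constants that may change from line to line. They depend on the plant, the weights and any fixed clock, but not on $h$ or on the strategy. We write $f\lesssim g$ if $f(h)\le h^Kg(h)$ for all large $h$, and $f\asymp g$ if also $g\lesssim f$.

## II. Formulation

The plant is
$$
dx=(Ax+Bu)\,dt+C\,dw,\qquad x(0)=0,
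$$
where $x\in\mathbb R^d$, $u\in\mathbb R^p$, and $w$ is a standard Brownian motion. The weights satisfy $Q\ge0$ and $R>0$.

Throughout, $(A,B)$ and $(A,C)$ are controllable, $(A,Q)$ is observable, and $A$ has $n\ge1$ eigenvalues in the open right half-plane, counted with multiplicity. Their real parts are $\lambda_1\ge\dots\ge\lambda_n$. We put $\lambda_i=0$ for $i>n$ and $\Lambda=\sum_i\lambda_i$. The other eigenvalues are arbitrary. The spectral projection $\xi=\Pi x\in\mathbb R^n$ onto the unstable modes obeys
$$
d\xi=(A_u\xi+B_uu)\,dt+C_u\,dw .
$$

Let $\mathcal F_t$ be generated by the noise up to time $t$ and an independent random seed. A *strategy* consists of finite stopping times $0=t_0<t_1<\cdots$ tending to infinity, together with $\mathcal F_{t_k}$-measurable values $u_k$. The input equals $u_k$ on $[t_k,t_{k+1})$. We distinguish three nested classes.

- **Event-triggered (et):** all strategies. Watching the state is free, and only updates are charged.
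- **Self-triggered (st):** $u_k$ and $t_{k+1}$ are functions of the seed and the measurements $x(t_0),\dots,x(t_k)$.
- **Time-triggered (tt):** self-triggered strategies whose update times depend only on the seed.

With $N_L=\#\{k:t_k<L\}$, the quadratic cost and the update rate are
$$
J=\limsup_{L\to\infty}\frac1L\,\mathbb E\int_0^L(x'Qx+u'Ru)\,dt,\qquad r=\limsup_{L\to\infty}\frac{\mathbb EN_L}{L}.
$$
For a class $\star\in\{\mathrm{tt},\mathrm{st},\mathrm{et}\}$, define
$$
V_\star(O)=\inf\,(J+Or),\qquad J_\star(h)=\inf\{J:r\le1/h\},
$$
with both infima taken over that class. The problem $V_{\rm st}$ is the continuous-time, average-cost form of the one posed in [1, Remark 6].

## III. Theoretical Analysis

We first pass from prices to rates. We then bound $J_\star$ from above and from below, and combine the bounds.

### A. From Prices to Rates

**Lemma 1.** *Let $S>0$. If $J_\star\lesssim e^{2Sh}$, then $V_\star(O)\le(2S+o(1))O/\ln O$ as $O\to\infty$. If $J_\star\gtrsim e^{2Sh}$, then $V_\star(O)\ge(2S-o(1))O/\ln O$.*

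*Proof.* See Appendix A. ∎

### B. Steering with the Update Times

Suppose the controller has just learned the noise that entered after update $k-1$. List the scalars that it can still choose, in groups $j=1,2,\dots$. Group $j$ consists of the $p$ coordinates of $u_{k+j-1}$, followed by $t_{k+j-1}$ if that time is free. The time is never free in class tt, is free for $j\ge2$ in class st, and is always free in class et.

Keep the first $n$ scalars. Let $j(l)$ be the group of the $l$th one, and put $q=j(n)$. Let $a_j=\lambda_l$, where $l$ is the first index in group $j$, and put $S_\star=a_1+\dots+a_q$. Explicitly,
$$
S_{\rm tt}=\sum_{j\ge0}\lambda_{jp+1},\qquad
S_{\rm st}=\lambda_1+\sum_{j\ge1}\lambda_{j(p+1)},\qquad
S_{\rm et}=\sum_{j\ge0}\lambda_{j(p+1)+1}.
$$
Let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$. Put $g_l=B_ue_i$ if the $l$th scalar is the $i$th coordinate of an input. Put $g_l=A_uB_ue_1$ if it is a time.

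**Lemma 2.** *Suppose that $p=1$, or that the unstable eigenvalues are simple and $B$ lies outside a Lebesgue-null set determined by $A$. There are $\kappa>0$ and an unbounded set $\mathcal P\subset(0,\infty)$ with bounded gaps that have the following property. If $h\in\mathcal P$ and $|\tilde g_l-g_l|\le h^{-\kappa}$ for all $l$, then the matrix with columns $e^{-A_uj(l)h}\tilde g_l$ has an inverse of norm at most $h^\kappa e^{S_\star h}$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Under the hypothesis of Lemma 2, $J_\star\lesssim e^{2S_\star h}$ for each of the three classes.*

*Proof.* See Appendix C. ∎

**Remark 1.** The strategy keeps the plant oscillating under a square wave of large amplitude. A small shift of an edge then acts like an impulse, in a direction that the input levels do not supply. After each measurement, the controller absorbs the new noise by revising the next few levels and edges.

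### C. Lower Bounds

**Theorem 2.** *For every $p$ and every spectrum,*
$$
J_{\rm tt}\gtrsim e^{2\Lambda h/p},\qquad J_{\rm st}\ge J_{\rm et}\gtrsim e^{2\Lambda h/(p+1)}.
$$
*If all update times must be multiples of a fixed $\tau>0$, the first bound holds in all three classes.*

*Proof.* See Appendix D. ∎

**Remark 2.** Since the $\lambda_i$ decrease, $S_{\rm tt}\le\Lambda/p+\lambda_1$ and $S_{\rm et}\le S_{\rm st}\le\Lambda/(p+1)+\lambda_1$. Under the hypothesis of Lemma 2, Theorems 1 and 2 therefore locate each exponent within $\lambda_1$. In this sense, choosing the update times is worth one more input.

Theorem 2 measures only the growth of volume. The next result separates the individual modes.

**Theorem 3.** *Let $p=1$.*

1. *If the unstable eigenvalues are real, then $J_{\rm st}\gtrsim e^{2S_{\rm st}h}$ and $J_{\rm et}\gtrsim e^{2S_{\rm et}h}$.*
2. *For every spectrum, $J_{\rm st}\gtrsim e^{2(\lambda_1+\lambda_2)h}$.*

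*Proof.* See Appendix E. ∎

### D. The Optimal Costs

**Theorem 4.** *Let $p=1$.*

1. *For every spectrum, $J_{\rm tt}\asymp\exp\big(2h(\lambda_1+\lambda_2+\lambda_3+\cdots)\big)$.*
2. *If the unstable eigenvalues are real, or if $n\le3$, then*
$$J_{\rm st}\asymp\exp\big(2h(\lambda_1+\lambda_2+\lambda_4+\lambda_6+\cdots)\big).$$
3. *If the unstable eigenvalues are all real or all non-real, then*
$$J_{\rm et}\asymp\exp\big(2h(\lambda_1+\lambda_3+\lambda_5+\cdots)\big).$$
4. *In each of the cases 1)–3), $V_\star(O)\sim2S_\star O/\ln O$ as $O\to\infty$.*
5. *For every spectrum, $\liminf_{O\to\infty}V_{\rm et}/V_{\rm tt}\ge1/2$. The ratio $V_{\rm st}/V_{\rm tt}$ tends to one if $n\le2$, and has upper limit below one if $n\ge3$. The ratio $V_{\rm et}/V_{\rm tt}$ tends to one if $n=1$, and has upper limit below one if $n\ge2$.*
6. *Suppose that updates are restricted to multiples of $\tau$, and that the plant sampled with period $\tau$ is controllable. Then, for every spectrum and in all three classes, $J_\star\asymp e^{2\Lambda h}$ and $V_\star(O)\sim2\Lambda O/\ln O$.*

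*Proof.* See Appendix F. ∎

**Remark 3.** Part 5) shows that the state independence proved in [1] fails for held inputs in continuous time. With three or more unstable modes and a high price, every state-independent schedule loses a fixed fraction of the total cost. Part 6) shows that this loss disappears to first order on a fixed clock, which is the time axis of [1].

**Remark 4.** Replacing $C$ by $\varepsilon C$ multiplies $J_\star$ by $\varepsilon^2$. In cases 1)–3), the least update rate that keeps the quadratic cost below a fixed positive level is therefore asymptotic to $S_\star/\ln(1/\varepsilon)$ as $\varepsilon\to0$.

## IV. Examples

The table evaluates Theorem 4 for three single-input plants.

| Unstable eigenvalues | $S_{\rm tt}$ | $S_{\rm st}$ | $S_{\rm et}$ |
|---|---|---|---|
| $3,\ 2,\ 1$ | $6$ | $5$ | $4$ |
| $1$, with multiplicity $n$ | $n$ | $\lfloor n/2\rfloor+1$ | $\lceil n/2\rceil$ |
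| $1\pm\mathrm i\omega$, $\omega\ne0$ | $2$ | $2$ | $1$ |

For the first plant, the three quadratic costs grow like $e^{12h}$, $e^{10h}$ and $e^{8h}$. At high prices, self-triggering saves one sixth of the total cost and event-triggering saves one third.

For the second plant, both savings approach one half as $n$ grows. When $n$ is odd, watching the state continuously gives no first-order advantage over self-triggering.

For the oscillator, self-triggering saves nothing to first order, while event-triggering halves the total cost.

## V. Conclusions

With held inputs, the update times are control variables. For single-input plants with real unstable spectrum, using them optimally removes every other eigenvalue from the growth exponent of the cost. The removal starts at $\lambda_2$ for event-triggering and at $\lambda_3$ for self-triggering.

The results are asymptotic and concern the average cost. They do not give the optimal strategy at a finite price or under discounting. The exact triggered exponents for general complex spectra and for several inputs also remain open.

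## Appendix

### A. Proof of Lemma 1

By the definitions, $V_\star(O)=\inf_{h>0}[J_\star(h)+O/h]$. Fix $\delta\in(0,1)$.

For the upper bound, take $h=(1-\delta)\ln O/(2S)$. Then $J_\star(h)=o(O/\ln O)$.

For the lower bound, put $h_0=(1+\delta)\ln O/(2S)$. If $h\ge h_0$ and $O$ is large, then $J_\star(h)\ge J_\star(h_0)\ge O$. If $h<h_0$, then $O/h>O/h_0$. Let $\delta\to0$. ∎

### B. Proof of Lemma 2

*Scaling.* Put $c_0=0$, $c_j=a_1+\dots+a_j$, and
$$\rho(\lambda)=\min_{0\le j\le q}(j\lambda-c_j)\le0.$$
We have $a_j\ge\lambda_l$ for $j\le j(l)$ and $a_j\le\lambda_l$ for $j>j(l)$. Hence $\rho(\lambda_l)=j(l)\lambda_l-c_{j(l)}$.

Let $D_1$ multiply the generalized eigenspace of each eigenvalue $\mu$ of $A_u$ by $e^{h\rho(\operatorname{Re}\mu)}$. Let $D_2=\operatorname{diag}(e^{hc_{j(l)}})$. For $h\ge1$ and $j\le q$,
$$
\|D_1\|\le K,\qquad\|D_2\|=e^{S_\star h},\qquad\|e^{hc_j}D_1e^{-A_ujh}\|\le Kh^n. \tag{1}
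$$
Set $G(h)=D_1\,[e^{-A_uj(l)h}g_l]_l\,D_2$.

It suffices to show that $|\det G(h)|\ge1/K$ on a set with bounded gaps. Indeed, (1) and Cramer's rule then bound $\|G^{-1}\|$ by a power of $h$. Replacing $g_l$ by $\tilde g_l$ changes $G$ into a matrix $\tilde G$ with $\|\tilde G-G\|\le Kh^{n-\kappa}$. For large $\kappa$ and $h$, this at most doubles the norm of the inverse. The inverse required in the lemma is $D_2\tilde G^{-1}D_1$.

*Expansion of the determinant.* Order $\mathbb C$ by real part and then by imaginary part. Take a Jordan basis with eigenvalues $\mu_1,\dots,\mu_n$ in decreasing order. Then
$$
\det G(h)=\sum_\sigma P_\sigma(h)\exp\Big(h\sum_l\big(\lambda_lj(l)-\mu_lj(\sigma l)\big)\Big),
$$
where $\sigma$ runs over permutations and the $P_\sigma$ are polynomials.

The rearrangement inequality holds in this order, by the usual exchange of inverted pairs. It shows that every exponent has nonpositive real part. The identity permutation gives a purely imaginary exponent. That same exponent arises only from permutations that give each group the same multiset of eigenvalues as the identity does. Call these permutations *sorted*.

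Suppose the sum of $P_\sigma$ over sorted $\sigma$ is not the zero polynomial. Then
$$
\det G(h)=h^\delta\big(\vartheta(h)+o(1)\big) \tag{2}
$$
for an integer $\delta\ge0$ and a nonzero trigonometric polynomial $\vartheta$. By almost periodicity, $|\vartheta|$ is bounded below on a set with bounded gaps. It remains to check that the sorted sum is nonzero.

*Simple eigenvalues.* Let $b_i$ be the rows of $B_u$ in the eigenbasis. Up to a nonzero constant, the sorted sum is a product of one minor for each group. Each minor is formed from leading columns of the rows $(b_i,\ \mu_ib_{i1})$.

Each minor is a nonzero polynomial in the complex entries of $B$. This is clear if the last column is absent. If it is present, take $b_{i1}=1$. The first and last columns are then independent, and the others can be chosen to complete a basis. A nonzero polynomial vanishes only on a null set of real matrices $B$.

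*One input.* Write $b=B_u$, and let $n_\mu$ be the multiplicity of $\mu$. By controllability, the functions $s\mapsto c'e^{-A_us}b$ have the basis $s^ie^{-\mu s}$, $0\le i<n_\mu$. Up to sign, an input column evaluates such a function at $jh$, and a time column evaluates its derivative there.

Expand the determinant along the blocks of rows belonging to each $\mu$. After the exponential is removed, the two kinds of column act on a polynomial factor $P$ as $P(jh)$ and $P'(jh)-\mu P(jh)$. In a sorted term, each group falls into one of three cases.

- It has one column, which acts as $P(jh)$.
- It gives two columns to one eigenvalue. A column operation turns them into $P(jh)$ and $P'(jh)$.
- It gives one column each to two eigenvalues $\mu\ne\tilde\mu$. The part containing $P'(jh)$ then has lower degree in $h$. In the top degree, the two ways of assigning the columns combine to a factor $\pm(\mu-\tilde\mu)$.

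The top coefficient is thus a product of factors $\mu-\tilde\mu$ and determinants of Hermite interpolation problems. All of these are nonzero. ∎

### C. Proof of Theorem 1

Write $S=S_\star$. Take a large $h\in\mathcal P$, and put $N=\lceil h\rceil$ and $M=h^{2\kappa+5}e^{Sh}$.

*Step 1: Plans and cycles.* A *plan* is a sequence $(t_k,u_k)_{k\ge0}$ with $t_0=0$, identified with its step function $u$. Its moment is
$$\Phi=\int_0^\infty e^{-A_us}B_uu(s)\,ds.$$
The *nominal* plan has $t_k=kh$ and $u_k=(-1)^kMe_1/2$. A plan is *close* if every $t_k$ and every $u_k/M$ is within $h^{-\kappa-1}$ of its nominal value.

Let $\bar\xi$ be minus the nominal moment, so that $|\bar\xi|\le KM$. Let $\bar x$ have unstable component $\bar\xi$ and no other component.

Fix $\tau>0$ for which the sampled plant is controllable; every small $\tau$ will do. A *reset* consists of $d$ updates, each held for time $\tau$, that would take the noise-free plant from its measured state to $\bar x$. These inputs are linear in that state and in $\bar x$, with gains independent of $h$. A reset ends at $\bar x+\eta$, where $\eta$ is Gaussian with a fixed covariance.

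The strategy starts with a reset and then repeats a cycle. In the cycle's own time, it follows a plan on $[0,Nh+\tau)$ and then resets. Each cycle begins with the nominal plan.

*Step 2: Revisions.* The plan is revised at times $\sigma_1,\dots,\sigma_N$. In classes tt and st, $\sigma_k=t_k$. In class et, $\sigma_k=kh-1$. Put
$$Z(t)=\Pi\eta+\int_0^te^{-A_us}C_u\,dw,\qquad Z_0=0,\qquad Z_k=Z(\sigma_k)\quad(k\ge1).$$
We have
$$
e^{-A_ut}\xi(t)=\bar\xi+Z(t)+\int_0^te^{-A_us}B_uu\,ds, \tag{3}
$$
so the controller can compute $Z_k$ from $x(\sigma_k)$ and its own past inputs.

Let $\zeta_k=e^{A_u(k-1)h}(Z_k-Z_{k-1})$. If $|\zeta_k|>h^2$, the plan is frozen for the rest of the cycle. Otherwise the controller changes the $n$ scalars listed in Section III-B so that
$$
\Phi=-\bar\xi-Z_k. \tag{4}
$$

To see that this is possible, use the inputs and the scaled times $Mt_i$ as coordinates, and let $\Psi=A_ue^{A_u(k-1)h}\Phi$. For $i=k+j-1$,
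$$
\frac{\partial\Psi}{\partial u_i}=e^{-A_ujh}\big(e^{-A_u(t_i-ih)}-e^{-A_u(t_{i+1}-ih)}\big)B_u,
$$
$$
\frac{\partial\Psi}{\partial(Mt_i)}=e^{-A_ujh}e^{-A_u(t_i-ih)}A_uB_u\frac{u_{i-1}-u_i}{M}.
$$
At every close plan, these columns have the form required by Lemma 2, up to sign. The Jacobian $D\Psi$ in the $n$ free coordinates therefore satisfies $\|D\Psi^{-1}\|\le h^\kappa e^{Sh}$.

Move these coordinates for unit time with velocity $-D\Psi^{-1}A_u\zeta_k$. They travel at most $Kh^{\kappa+2}e^{Sh}=KMh^{-\kappa-3}$. Even after $N$ revisions the plan stays strictly inside the close set, so the flow exists. It changes $\Psi$ by $-A_u\zeta_k$, which gives (4), and it depends measurably on the data.

No revision changes the input before $\sigma_k$. In class st, $t_{k+1}$ is final at time $t_k$. In class tt, no time ever moves. The strategy therefore belongs to its class.

*Step 3: Cost.* Put $b_k=(kh-1)^+$. Let $\mathcal G$ be the event that $|\Pi\eta|\le h^2/2$ and
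$$
\sup_{t\ge b_k}\Big|\int_{b_k}^te^{-A_u(s-kh)}C_u\,dw\Big|\le h^2/2,\qquad 0\le k\le N.
$$
These martingales have deterministic quadratic variation at most $K$. Hence $\mathbb P(\mathcal G^c)\le Kh\,e^{-h^4/K}$.

On $\mathcal G$ the plan is never frozen. Put $\sigma_0=0$ and $\sigma_{N+1}=Nh+\tau$, and let $u^{(k)}$ be the plan after $k$ revisions. For $\sigma_k\le t\le\sigma_{k+1}$, equations (3) and (4) give
$$
\xi(t)=e^{A_ut}(Z(t)-Z_k)-\int_t^\infty e^{A_u(t-s)}B_uu^{(k)}(s)\,ds .
$$
The first term is at most $h^Ke^{\lambda_1h}$ and the second is at most $KM$. Since $S\ge\lambda_1$, we get $|\xi(t)|\le h^KM$ on $\mathcal G$.

Before the reset, $|u|\le M$ on every sample path. Thus $\mathbb E|\xi(t)|^4\le e^{Kh^2}$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to $\mathbb E|\xi(t)|^2$.

The remaining modes grow at most polynomially, so their second moment is at most $h^KM^2$. The same bound follows for the state and the input during the reset.

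The cycles have a common law and a common deterministic length, so $J\le h^Ke^{2Sh}$. Each cycle has $N+1+d$ updates, so $1/r\ge Nh/(N+1+d)\ge h-1-d$. Since $\mathcal P$ has bounded gaps, the theorem follows. ∎

### D. Proof of Theorem 2

Here and in Appendix E, fix a strategy with $J<\infty$ and $r\le1/h$, where $h$ is large. Redefine $M=2+\sqrt{J/\lambda_{\min}(R)}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\int_0^L|u|\,dt\le ML\quad\text{for all large }L. \tag{5}
$$
Observability and variation of constants give
$$\mathbb E|x(t)|^2\le K\Big(1+\mathbb E\int_t^{t+1}(x'Qx+u'Ru)\,ds\Big).$$
Hence $\mathbb E|x(t)|^2$ grows at most linearly. To prove a bound $J_\star\gtrsim e^{2Sh}$, it suffices to show that $\ln M\ge Sh-K\ln h$.

We write $\mathsf H$ for entropy in nats, differential or discrete as appropriate, and always conditional on the seed.

*Step 1: The plant produces entropy.* Let $\psi(s)=\min\{1,(s-1)^+\}$. For integers $\ell\ge0$, put
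$$y_\ell=\int_0^\ell e^{A_u(\ell-s)}\big(C_u\,dw+\psi(\ell-s)B_uu\,ds\big).$$
Then $y_0=0$ and $y_{\ell+1}=e^{A_u}y_\ell+z_\ell$, where $z_\ell=w_\ell+v_\ell$ and
$$
w_\ell=\int_\ell^{\ell+1}e^{A_u(\ell+1-s)}C_u\,dw,\qquad v_\ell=\int_0^\infty\chi(\ell-s)u(s)\,ds .
$$
The kernel $\chi(s)=(\psi(s+1)-\psi(s))e^{A_u(s+1)}B_u$ is Lipschitz and supported in $[0,2]$. Thus $v_\ell$ is $\mathcal F_\ell$-measurable. The $w_\ell$ are identically distributed nondegenerate Gaussians, and $w_\ell$ is independent of $\mathcal F_\ell$. The chain rule gives
$$\mathsf H(z_0,\dots,z_L)\ge(L+1)\mathsf H(w_0).$$

The linear map from $(z_0,\dots,z_L)$ to $(y_{L+1},z_1,\dots,z_L)$ has determinant $e^{\Lambda L}$. Also, $y_{L+1}$ differs from $\xi(L+1)$ only through the input of the last two time units. Its second moment therefore grows at most linearly, and $\mathsf H(y_{L+1})\le o(L)$. Consequently
$$
\mathsf H(z_1,\dots,z_L)\ge L\big(\Lambda+\mathsf H(w_0)\big)-o(L). \tag{6}
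$$

*Step 2: The input has a short description.* Cut the input at time $L$, and in this step read $t_{N_L}$ as $L$. Let $\alpha_k=(t_{k+1}-t_k)u_k$ for $k<N_L$. For $\ell\le L$,
$$v_\ell=\sum_k\int_0^1\chi\big(\ell-(1-\theta)t_k-\theta t_{k+1}\big)\,d\theta\;\alpha_k.$$

Round each $\alpha_k$ toward zero to $\hat\alpha_k\in\mathbb Z^p$. Round each interior time $t_k$ down to a multiple of $1/\nu_k$, where $\nu_k=\lceil1+|\hat\alpha_{k-1}|+|\hat\alpha_k|\rceil$. Let $\mathcal C$ be the list of rounded data, and define $\hat v_\ell$ from it by the same formula.

We have $\sum_\ell\|\chi(\ell-s)\|\le K$ and $\sum_\ell\|\chi(\ell-s)-\chi(\ell-\tilde s)\|\le K|s-\tilde s|$. It follows that
$$
\sum_{\ell\le L}|v_\ell-\hat v_\ell|\le KN_L. \tag{7}
$$

Encode $\mathcal C$ one update at a time, with the following lengths. Each family of lengths satisfies Kraft's inequality.

- Whether the list continues takes $\ln2$.
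- The vector $\hat\alpha_k$ takes $(p+1/h)\ln(1+|\hat\alpha_k|)+K\ln h$.
- The gap $\lfloor t_k\rfloor-\lfloor t_{k-1}\rfloor$ takes $2\ln(1+\lfloor t_k\rfloor-\lfloor t_{k-1}\rfloor)+K$.
- The rounded fractional part of $t_k$ takes $\ln\nu_k$.

For $s\ge0$ and $Y\ge1$ we have $\ln(1+s)\le\ln Y+s/Y$. Apply this with $Y=h$ to the gaps, and with $Y=hM$ to $\hat\alpha_k$ and $\nu_k$. Since $\sum_k|\alpha_k|=\int_0^L|u|\,dt$, inequality (5) gives
$$
\mathsf H(\mathcal C)\le\mathbb EN_L\,\big[(p+1+1/h)\ln M+K\ln h\big]+KL/h. \tag{8}
$$

*Step 3: Comparison.* Use coordinates in which $w_0$ is standard normal. Let $\varrho(s)=s^2/2$ for $s\le\ln h$, continued along its tangent beyond that point. Let $f$ be the probability density proportional to $e^{-\varrho(|z|)}$.

Its normalizing constant is at most $(2\pi)^{n/2}+K/h$, and $\varrho(s)\le s^2/2$. Hence $-\mathbb E\ln f(w_0)\le\mathsf H(w_0)+K/h$. Moreover, $\ln f$ has Lipschitz constant $\ln h$. Entropy is at most cross-entropy, so (7) yields
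$$
\mathsf H(z_1,\dots,z_L)\le\mathsf H(\mathcal C)-\sum_{\ell=1}^L\mathbb E\ln f(z_\ell-\hat v_\ell)
\le\mathsf H(\mathcal C)+L\Big(\mathsf H(w_0)+\frac Kh\Big)+K\ln h\;\mathbb EN_L .
$$
Combine this with (6) and (8), divide by $L$, and let $L\to\infty$. We obtain
$$\Lambda h\le(p+1+1/h)\ln M+K\ln h,$$
which proves the bound on $J_{\rm et}$.

In class tt, the seed determines the times, so they need neither rounding nor encoding. On a fixed clock, we encode the integers $(t_k-t_{k-1})/\tau$ exactly, in the same way as the gaps. In both cases the terms $\ln\nu_k$ disappear, and $p+1$ becomes $p$. ∎

### E. Proof of Theorem 3

Write $b=B_u$. Since $e^{-A_ut}\xi(t)\to0$ in mean square, almost surely
$$
\int_0^\infty e^{-A_us}\big(bu\,ds+C_u\,dw\big)=0. \tag{9}
$$
We compare two runs of the strategy whose noises differ in one Gaussian coordinate. Steps 1–4 prove part 1), for $\star\in\{\mathrm{st},\mathrm{et}\}$.

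*Step 1: Two runs.* Let $\nu$ be the first index in group $q$. Put
$$v=\prod_{l=2}^\nu(\lambda_lI-A_u)\,b,$$
which is nonzero by controllability. Since $(A_u,C_u)$ is controllable, there is a square-integrable $\varphi$, supported in $[-1,0]$, with $\int e^{-A_us}C_u\varphi(s)\,ds=A_u^{-1}v$.

Fix an integer $\ell\ge1$, and put
$$Z=\|\varphi\|^{-2}\int\varphi(s-\ell)'\,dw,\qquad w^\perp(t)=w(t)-Z\int_0^t\varphi(s-\ell)\,ds.$$
The variable $Z$ has density at most $K$ and is independent of $w^\perp$ and the seed. Also, $w^\perp=w$ up to time $\ell-1$.

Let $\theta_1<\dots<\theta_q$ be the delays from $\ell$ to the next $q$ updates. Take integers $0=m_0\le m_1\le\dots\le m_q$. Let $\mathcal A_{\ell,m}$ be the event that no update occurs in $(\ell-1,\ell]$ and that $\lfloor\theta_j\rfloor=m_j$ for all $j$. Define
$$g(m)=\sum_{j=1}^qa_j(m_j-m_{j-1}).$$

Condition on $w^\perp$ and the seed. By Fubini's theorem, almost-sure statements then hold for almost every value of $Z$. Take two such values $z,\tilde z$ for which $\mathcal A_{\ell,m}$ occurs, and mark the second run with a tilde. The two inputs agree up to time $\ell$.

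Put $\Delta(s)=(u-\tilde u)(\ell+s)$. Subtract the two instances of (9), and multiply by $c'A_ue^{A_u\ell}$. For $F(s)=c'e^{-A_us}b$, this gives
$$
(z-\tilde z)\,c'v=\int_0^\infty F'(s)\Delta(s)\,ds. \tag{10}
$$

All jumps of $\Delta$ before $m_q$ lie among the points $\theta_j,\tilde\theta_j$ with $j<q$. In class st, the first update after $\ell-1$ is already determined at time $\ell-1$. Thus $\theta_1=\tilde\theta_1$, and we list this point only once. In either class the list has $\nu-1$ entries $s_1\le\dots\le s_{\nu-1}$, and $\lfloor s_l\rfloor=m_{j(l)}$.

*Step 2: A test function that vanishes at the jumps.*

**Claim 1.** *There is $F(s)=c'e^{-A_us}b$ that vanishes at $s_1,\dots,s_{\nu-1}$, has $c'v=1$, and satisfies*
$$
|F(s)|+|F'(s)|\le K(2+s)^n\,e^{-g(m)-\lambda_\nu(s-m_q)}\qquad(s\ge m_q-1). \tag{11}
$$

*Proof.* Let $D=d/ds$. The solutions of $\prod_{l\le\nu}(D+\lambda_l)F=0$ form a space of dimension $\nu$. By controllability, they all have the stated form. Choose a nonzero solution that vanishes at the $s_l$, counted with multiplicity.

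Put $F_\nu=F$ and $F_{i-1}=(D+\lambda_i)F_i$. By repeated use of Rolle's theorem, $F_i$ has $i-1$ zeros in $[0,m_q+1]$, of which the $l$th is at least $s_l$. For $i\ge2$ there is therefore $\sigma_i\in[s_{i-1},m_q+1]$ with
$$
F_i(s)=\int_{\sigma_i}^se^{-\lambda_i(s-t)}F_{i-1}(t)\,dt. \tag{12}
$$
In particular, $F_1=0$ would force $F=0$. We may thus normalize so that $F_1(s)=e^{-\lambda_1s}$. Then $c'v=F_1(0)=1$.

Put $s_0=0$ and $\gamma_i=\sum_{l<i}(\lambda_l-\lambda_{l+1})s_l$. For $t\ge s_{i-1}-2$,
$$e^{-\gamma_{i-1}-\lambda_{i-1}t}\le Ke^{-\gamma_i-\lambda_it}.$$
Induction in (12) now gives
$$|F_i(s)|\le K(3+|s|+m_q)^{i-1}e^{-\gamma_i-\lambda_is}\qquad(s\ge s_{i-1}-2).$$
Summation by parts shows that $|\gamma_\nu+\lambda_\nu m_q-g(m)|\le K$. Since $F'=F_{\nu-1}-\lambda_\nu F$, where $F_0=0$, inequality (11) follows. ∎

*Step 3: Long patterns are unlikely.* Choose $\bar s\in(m_q-1,m_q)$ with $|\Delta(\bar s)|\le\int_{m_q-1}^{m_q}|\Delta|$. The function $F$ vanishes at every jump of $\Delta$ up to $\bar s$. Hence the right side of (10) equals
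$$F(\bar s)\Delta(\bar s)+\int_{\bar s}^\infty F'\Delta\,ds.$$
Put $Y_i=\int_{-1}^\infty e^{-\lambda_ns/2}|u(i+s)|\,ds$. By (11),
$$|z-\tilde z|\le K(1+m_q)^ne^{-g(m)}\big(Y_{\ell+m_q}+\tilde Y_{\ell+m_q}\big).$$

This bounds the diameter of the set of values of $Z$ for which $\mathcal A_{\ell,m}$ occurs and $Y_{\ell+m_q}\le\Gamma$. Together with Markov's inequality, it gives, for every $\Gamma>0$,
$$\mathbb P(\mathcal A_{\ell,m})\le K(1+m_q)^ne^{-g(m)}\Gamma+\mathbb EY_{\ell+m_q}/\Gamma .$$
By (5), $\sum_{\ell\le L}\mathbb EY_{\ell+m_q}\le KM(L+m_q)$ for large $L$, uniformly in $m$. Taking $\Gamma=\sqrt{Me^{g(m)}}$, we get
$$
\sum_{\ell\le L}\mathbb P(\mathcal A_{\ell,m})\le KL(1+m_q)^n\sqrt{Me^{-g(m)}}. \tag{13}
$$

We may assume $\ln M\le S_\star h$, since otherwise the bound is proved. Put $\gamma=\ln M+(4n+6)\ln h$. Let $G_\ell=g(m)$ on $\mathcal A_{\ell,m}$, and let $G_\ell=0$ if an update occurs in $(\ell-1,\ell]$.

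Since $g(m)\ge\lambda_nm_q$, at most $K(1+y)^n$ patterns have $g(m)\le y$. Summing (13) with the weights $(g(m)-\gamma)^+$ gives, for large $h$,
$$
\sum_{\ell\le L}\mathbb E(G_\ell-\gamma)^+\le KL(1+\gamma)^{2n+1}\sqrt{Me^{-\gamma}}\le L/h. \tag{14}
$$

*Step 4: Averaging over the updates.* Put $T_k=t_k-t_{k-1}$ and $W_k=\sum_{j=1}^qa_jT_{k+j}$.

If $T_{k+1}>2$, then $W_k\le G_\ell+K$ for $\ell=\lceil t_k\rceil+1$. Different such $k$ give different $\ell$.

If $T_{k+1}\le2$, then $W_k\le W_{k+1}+2a_1$, because the $a_j$ are nonincreasing. Repeating this, we either reach the first case in fewer than $q$ steps or find that $W_k\le K$.

Each $\ell$ is thus used at most $q$ times, and
$$\sum_{k<N_L}W_k\le N_L(\gamma+K)+q\sum_{\ell\le L+2q+2}(G_\ell-\gamma)^+.$$
The left side equals $\sum_ja_j(t_{N_L+j-1}-t_{j-1})$, which is at least $S_\star(L-t_q)^+$. Take expectations, divide by $L$, and use (14). As $L\to\infty$, we obtain $S_\star h\le\gamma+K$. This proves part 1).

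*Step 5: Part 2).* The case $n=1$ is covered by part 1). For $n\ge2$, run the argument for class st with $q=\nu=2$ and $(a_1,a_2)=(\lambda_1,\lambda_2)$. The only required zero is $\theta_1$.

If the two leading eigenvalues are real, Claim 1 applies unchanged. If $\lambda_1+\mathrm i\omega$ is an eigenvalue with $\omega\ne0$, then $\lambda_2=\lambda_1$, and we take
$$F(s)=e^{-\lambda_1s}\sin\omega(s-\theta_1).$$
In the remaining case, $\lambda_1$ and $\lambda_2\pm\mathrm i\omega$ are eigenvalues, and we take
$$F(s)=e^{-\lambda_1s}-e^{-\lambda_1\theta_1-\lambda_2(s-\theta_1)}\cos\omega(s-\theta_1).$$

Both functions vanish at $\theta_1$ and satisfy (11). In both, the vector $c$ depends only on $\theta_1$ and has $|c|\ge1/K$. So $|c'v|\ge1/K$ for one of the $n$ coordinate vectors $v$.

Split $\mathcal A_{\ell,m}$ into $n$ parts according to this choice, and apply Steps 1 and 3 to each part with its own $v$. This is legitimate because $\theta_1$ does not depend on $Z$. Only the constant in (13) changes, and the rest of the proof is the same. ∎

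### F. Proof of Theorem 4

Theorem 1 gives the upper bounds in 1)–3). Theorem 2 gives the lower bound in 1), and Theorem 3 gives the lower bounds for real spectra.

If $n\le3$, then $S_{\rm st}=\lambda_1+\lambda_2$, so part 2) of Theorem 3 applies. If no unstable eigenvalue is real, the real parts occur in equal pairs. Then $S_{\rm et}=\Lambda/2$, and Theorem 2 applies. Lemma 1 now gives 4).

For 5), Theorem 2 and Lemma 1 give the bound $1/2$. If $n\ge3$, then $S_{\rm st}\le\Lambda-\lambda_3<\Lambda$. If $n\ge2$, then $S_{\rm et}\le\Lambda-\lambda_2<\Lambda$. In these cases Theorem 1 and Lemma 1 give the strict improvement. In the remaining cases, 2) and 3) apply with $S_\star=\Lambda$.

For 6), Theorem 2 gives the lower bound. For the upper bound, use the time-triggered strategy of Appendix C with the given $\tau$. It runs on the clock provided that $\mathcal P$ can be chosen inside $\tau\mathbb N$.

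For one input and class tt, the determinant in Appendix B is, up to scaling, a confluent Vandermonde determinant in the numbers $e^{-\mu h}$. Its product formula shows that, in (2), $|\vartheta(h)|$ is a positive constant times
$$\prod|1-e^{(\mu-\tilde\mu)h}|^{n_\mu n_{\tilde\mu}}.$$
The product runs over pairs of distinct unstable eigenvalues with equal real parts.

Controllability of the sampled single-input plant implies $e^{\mu\tau}\ne e^{\tilde\mu\tau}$ for these pairs, so $\vartheta(\tau)\ne0$. The sequence $\vartheta(k\tau)$ is almost periodic. It is therefore bounded away from zero on a set of integers with bounded gaps, which supplies $\mathcal P$. Lemma 1 completes the proof. ∎
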